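# The Minimax Cost of Missing Entries in Sparse Nonnegative Tensor Factorization and Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an $n_1\times n_2\times n_3$ tensor with entries in $[0,c]$. It is the tensor-tensor product of a nonnegative dictionary with $r$ atoms and a nonnegative factor with $s$ nonzero entries. Each entry is observed with probability $\gamma$, in noise of level $\nu$. The known upper and lower bounds differ by a logarithm and by a further factor that diverges as the noise vanishes. We prove a minimax lower bound in which each nonzero coefficient costs $\nu^2\log(ern_2n_3/s)$ for the noise and $c^2\log(e\min\{rn_2n_3/s,\,r/\gamma\})$ for the missing entries. We also construct an estimator that attains this bound up to an absolute constant whenever $r\log(2n_1n_3)\le n_1$. Thus the circulant structure replaces $\log n_3$ by $\log(1/\gamma)$ in the cost of missing entries, and no further gain is possible. No incoherence is assumed. The results cover exact, Gaussian, Laplace and Poisson observations, and they show that the existing $\ell_0$-penalized likelihood estimator is not rate optimal.

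## I. Introduction

In the tensor-tensor product $\mathcal X=\mathcal A\diamond\mathcal B$ of Kilmer and Martin [2], each lateral slice of $\mathcal X$ is a combination of cyclic shifts of the $r$ lateral slices of $\mathcal A$, called atoms. Nonnegative tensor factorization (NTF) with a sparse $\mathcal B$ is therefore a form of convolutional dictionary learning. It has been used for tomography, compression and deblurring [3], [4].

Zhang and Ng [1] bounded the error of this model when $m$ noisy entries are sampled at random. Write $d=rn_1n_3$. For Gaussian noise of variance $\sigma^2$, their penalized likelihood estimator has mean squared error at most $(\sigma^2+c^2)(d+s)/m$ times a logarithm. Their lower bound has order $\sigma^2(d+s)/m$. They present the size of the logarithm, $\log(n_1\vee n_2)$ in place of $\log(n_1n_3\vee n_2)$, as the theoretical advantage of tensors over matrices.

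The term with $c^2$ is the price of the missing entries. It dominates when the noise is smaller than the signal, yet it has no counterpart in the lower bound. The same mismatch occurs for matrices in the work of Soni et al. [5] and Sambasivan and Haupt [6], and for Tucker models in [8]. Klopp et al. [7] obtained the entropy of the support in a Gaussian lower bound for matrices. Their lower bound is again proportional to $\sigma^2$, and their upper bound multiplies $\sigma^2$ and $c^2$ by the same complexity.

We show that for the tensor-tensor product these two terms have different complexities. Put $M=rn_2n_3$, let $\gamma$ be the sampling ratio, and define

$$
D_1=d+s\log\frac{eM}{s},\qquad D_2=d+s\log\Big(e\min\Big\{\frac Ms,\frac r\gamma\Big\}\Big).\tag{1}
$$

Under a mild rank condition, the minimax risk has the order of

$$
\min\Big\{c^2,\ \frac{\nu^2D_1+c^2D_2}{m}\Big\}.\tag{2}
$$

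For a concrete case, let $n\ge3$ and take

$$
n_1=2,\qquad n_2=s=n^2,\qquad n_3=n,\qquad r=1.\tag{3}
$$

The minimax risk then has order $\min\{c^2,(\nu^2\log n+c^2\log(1/\gamma))/(\gamma n)\}$. In particular, from half of the entries, observed exactly, the total squared error per lateral slice stays bounded as $n\to\infty$.

A union bound or a Vapnik–Chervonenkis (VC) bound cannot give this. When $n$ is a power of two, the shifts of one de Bruijn sequence already shatter $\log_2n$ entries in each slice. Inpainting guarantees such as [9], [10] do not apply either, because they need coherence conditions.

**Table 1.** Orders of $m$ times the risk, before the bounds saturate. Here $\Lambda$ is the logarithmic factor of [1]. The Poisson results of [1] assume that all entries are at least $\zeta>0$; we impose no such floor.

| Noise | Upper bound [1] | Lower bound [1] | This paper |
|---|---|---|---|
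| None | not treated | not treated | $c^2D_2$ |
| Gaussian | $(\sigma^2+c^2)(d+s)\Lambda$ | $\sigma^2(d+s)$ | $\sigma^2D_1+c^2D_2$ |
| Laplace | $\tau^{-2}(\tau+c)^4(d+s)\Lambda$ | $\tau^2(d+s)$ | $\tau(\tau+c)D_1+c^2D_2$ |
| Poisson | $(c+c^3/\zeta)(d+s)\Lambda$ | $\zeta(d+s-n_2n_3)$ | $cD_1+c^2D_2$ |

Our contributions are the following.

1. We prove the lower bound (2). It includes a factor $\log(1/\gamma)$ that is present even with one atom and no noise.
2. We prove a matching upper bound. Its main ingredient is an inequality for arbitrary shift-invariant dictionaries that does not involve the number of shifts.
3. We determine when the tensor model improves on the matrix model that contains it, and we show that the estimator of [1] misses this improvement.

Section II fixes notation and Section III states the model. Sections IV and V give the upper and lower bounds. Section VI describes the estimator, and Section VII concludes. The proofs are in the appendices.

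## II. Preliminaries

Let $[n]=\{1,\dots,n\}$ and $N=n_1n_2n_3$. The third index of a tensor runs over $\mathbb Z_{n_3}$, and $n_3=1$ is allowed. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_0$ for the number of nonzero entries. The map $P_S$ sets all entries outside $S$ to zero. A set is $\mathrm{Bern}(p)$ if it contains each index independently with probability $p$.

The Kullback–Leibler (KL) divergence is $D(\cdot\|\cdot)$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only absolute constants.

**Definition 2.1** ([2]). For $\mathcal A\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal B\in\mathbb R^{r\times n_2\times n_3}$,

$$
(\mathcal A\diamond\mathcal B)_{ijk}=\sum_{l=1}^r\sum_{u\in\mathbb Z_{n_3}}\mathcal A_{i,l,k-u}\,\mathcal B_{lju}.
$$

Let $\widehat{\mathbf A}_\omega$ denote the frontal slices of the unnormalized discrete Fourier transform of $\mathcal A$ along the third mode. Then

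$$
\|\mathcal A\diamond\mathcal B\|^2=\frac1{n_3}\sum_\omega\|\widehat{\mathbf A}_\omega\widehat{\mathbf B}_\omega\|^2,\qquad \|\mathcal B\|^2=\frac1{n_3}\sum_\omega\|\widehat{\mathbf B}_\omega\|^2.\tag{4}
$$

For a set $J$ of coefficient positions, define the linear space

$$
L(\mathcal A,J)=\{\mathcal A\diamond\mathcal B:\ \mathcal B\text{ is real and supported on }J\}.
$$

## III. The Sparse NTF and Completion Model

Throughout, $r$ and $s$ are integers and

$$
1\le r\le n_1\wedge n_2,\qquad n_2\le s\le M,\qquad 0<\gamma\le\tfrac12,\qquad m=\gamma N.
$$

If $s<n_2$, some lateral slices would have to vanish. The unknown tensor $\mathcal X^*$ lies in the compact set

$$
\mathfrak U=\{\mathcal X=\mathcal A\diamond\mathcal B:\ 0\le\mathcal A_{ilk}\le1,\ \ 0\le\mathcal B_{ljk}\le c,\ \ \|\mathcal B\|_0\le s,\ \ \|\mathcal X\|_\infty\le c\}.
$$

**Remark 3.1.** The bounds on the factors are only a normalization. In any nonnegative factorization, discard the coefficients of zero atoms and scale every other atom to have largest entry one. Each coefficient is then at most $\|\mathcal X\|_\infty$. Hence the class with $\|\mathcal B\|_\infty\le b$ used for the upper bounds of [1] is contained in $\mathfrak U$, and equals $\mathfrak U$ when $b\ge c$. Our $c$ is $c/2$ in their notation.

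The entries $\mathcal Y_{ijk}\sim p_{\mathcal X^*_{ijk}}$ are independent. We observe them on an independent set $\Omega\sim\mathrm{Bern}(\gamma)$. The minimax risk is

$$
\mathfrak R^*=\inf_{\widetilde{\mathcal X}}\sup_{\mathcal X^*\in\mathfrak U}\frac{\mathbb E\|\widetilde{\mathcal X}-\mathcal X^*\|^2}{N}.
$$

The noise level $\nu$ enters through two conditions.

- **(N1)** $\log\mathbb E_{p_x}e^{\theta(Y-x)}\le\nu^2\theta^2$ for all $x\in[0,c]$ and $|\theta|\le c/\nu^2$.
- **(N2)** $D(p_c\|p_{c/2})\le c^2/\nu^2$.

Condition (N1) implies $\mathbb E_{p_x}Y=x$. Exact observations satisfy both conditions with $\nu=0$, where division by zero gives $\infty$.

## IV. Upper Bounds

Set $H=r^2n_3\log(2n_1n_3)$.

**Theorem 4.1.** *Under (N1),*

$$
\mathfrak R^*\lesssim\min\Big\{c^2,\ \frac{\nu^2D_1+c^2\min\{D_1,\,D_2+H\}}{m}\Big\}.
$$

*If the dictionary is known, the bound holds with $d$ and $H$ replaced by zero, and the restriction $r\le n_1\wedge n_2$ is unnecessary.*

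The proof is in Appendix A. Taking $n_1=n_2=1$ and $\nu=0$ gives a statement about a single signal.

**Corollary 4.1.** *Let $x\in[0,c]^n$ be a nonnegative combination of at most $s$ cyclic shifts of $r$ known nonnegative waveforms. From its values on a $\mathrm{Bern}(\gamma)$ set, one can construct $\tilde x$ with*

$$
\mathbb E\|\tilde x-x\|^2\le C\,\frac{c^2s}{\gamma}\log\frac{er}{\gamma},
$$

*for every $n$ and every choice of waveforms.*

**Remark 4.1.** The idea is to hide the unknown support inside a random set $W$ of density $\rho\asymp\gamma/r$. Requiring $W$ to contain the support costs only $s\log(1/\rho)$. The space $L(\mathcal A,W)$ may have very large dimension. However, its law is shift invariant, so each coordinate has expected leverage $O(\rho r)$. The sampling error that this space captures is therefore a small multiple of the current squared error, and iteration removes it.

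**Remark 4.2.** Several tools are borrowed. Hiding a small set in a random one comes from the proof of the improved sunflower lemma [12]. The leverage argument is known for deterministic shift-invariant subspaces; see [11, Section 2]. We also use the method of mixtures [13], an exponential inequality of Bercu and Touati [14], and fresh batches of samples as in Gross's golfing scheme [15]. The bound $(\nu^2+c^2)D_1/m$ follows from standard entropy methods [16]–[18]; see [19] for related covering bounds. The new part of Theorem 4.1 is the bound involving $D_2$.

Since $s\log(ern_3/s)\le rn_3$, we have $D_2\le D_1\le2d+s\log n_2$. In particular, Theorem 4.1 has no logarithm on the dictionary term. The next three propositions are proved in Appendix B.

### A. Additive Gaussian Noise

**Proposition 4.1.** *If $p_x=N(x,\sigma^2)$, then (N1) and (N2) hold with $\nu^2=\sigma^2$.*

In example (3) with $\gamma=1/2$ and $\sigma^2\le c^2/\log n$, Theorem 4.1 improves the Gaussian bound of [1] by a factor of order $\log n$.

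### B. Additive Laplace Noise

**Proposition 4.2.** *If $p_x=\mathrm{Laplace}(x,\tau)$, then (N1) and (N2) hold with $\nu^2=2\tau(\tau+c)$.*

The resulting bound stays finite as $\tau\to0$, whereas the Laplace bound of [1] diverges.

### C. Poisson Observations

**Proposition 4.3.** *If $p_x=\mathrm{Poisson}(x)$, then (N1) and (N2) hold with $\nu^2=c$.*

No lower bound on the intensities is needed. Once $c\ge\log(eM/s)$, the cost of the missing entries dominates.

## V. Minimax Lower Bounds

**Theorem 5.1.** *Under (N2),*

$$
\mathfrak R^*\gtrsim\min\Big\{c^2,\ \frac{\nu^2D_1+c^2D_2}{m}\Big\}.
$$

The proof is in Appendix C. The factor $\log(1/\gamma)$ comes from a pseudorandom pattern with about $\gamma^{-1}\log(1/\gamma)$ entries, placed at one of about $1/\gamma$ consecutive shifts. Any two placements differ on a constant fraction of the pattern, but the sample contains too few bits to identify the shift.

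Theorems 4.1 and 5.1 together give the exact order.

**Corollary 5.1.** *Assume (N1) and (N2). If $r\log(2n_1n_3)\le n_1$, or $s\ge H$, or $\nu\ge c$, then $\mathfrak R^*$ equals (2) up to absolute constants. In all cases, the two bounds differ by at most a factor $C(1+r\log(2n_1n_3)/n_1)$.*

### A. Comparison of the Noise Models

Propositions 4.1–4.3 now give the last column of Table 1. The variance alone does not determine the rate. In example (3), take $\gamma=1/2$ and noise of variance $c^2/\log n$. The minimax risk has order $c^2/n$ for Gaussian noise and $c^2\sqrt{\log n}/n$ for Laplace noise.

### B. Comparison with the Matrix Model

Unfolding embeds $\mathfrak U$ in the sparse factor model for $n_1n_3\times n_2$ matrices with inner dimension $rn_3$. When $rn_3\le n_2$, our theorems apply to that model with third dimension one, and there $D_2=D_1$. In example (3) with $\gamma=1/2$ and $\nu\le c$, they give

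$$
\mathfrak R^*_{\rm matrix}\asymp\frac{(\nu^2+c^2)\log n}{n},\qquad \mathfrak R^*_{\rm tensor}\asymp\frac{\nu^2\log n+c^2}{n}.
$$

The dictionary term is negligible in both models, so the gain is not a matter of counting parameters. It comes from shift invariance, and it affects only the cost of missing entries.

The comparison in [1] uses inner dimension $r$ for the matrices. That class is contained in $\mathfrak U$, by supporting $\mathcal B$ on one frontal slice. Its minimax risk therefore cannot exceed the tensor risk.

### C. The Penalized Likelihood Estimator

**Proposition 5.1.** *Consider example (3) with $\gamma=1/2$ and Gaussian noise of variance $\sigma^2\le c^2/(2n)$, so that $\mathfrak R^*\asymp c^2/n$.*

*(a) If $\sigma>0$, the estimator of [1], with the penalty prescribed there and any tie-breaking rule, has worst-case risk $\gtrsim c^2(\log n)/n$.*

*(b) If $\sigma=0$, there is an $\mathcal X^*\in\mathfrak U$ for which, with probability tending to one, some exact fit with the fewest nonzero coefficients has mean squared error $\gtrsim c^2(\log n)/n$.*

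The proof is in Appendix D. A sharper analysis of the existing estimator therefore cannot yield Theorem 4.1.

## VI. Estimation Algorithm

Let $\mathfrak A$ be the finite set of dictionaries with $2r$ atoms from Lemma A.3, and put

$$
\mathfrak V=\bigcup_{\mathcal A\in\mathfrak A,\ |J|\le2s}L(\mathcal A,J).
$$

Let $T=\lceil\log_4(2N)\rceil$ and $p_t=\gamma2^{t-T-1}$ for $t\in[T]$. Since $\sum_{t\in[T]}p_t<\gamma$, there is a $p_0\in[0,1]$ with $\prod_{t=0}^T(1-p_t)=1-\gamma$. Independent sets $\Omega_t\sim\mathrm{Bern}(p_t)$, $0\le t\le T$, then have a $\mathrm{Bern}(\gamma)$ union. Draw these sets from their conditional law given that the union is $\Omega$. Unconditionally, they are independent of each other and of $\mathcal Y$.

**Algorithm 1.** Start with $\mathcal X^0=0$. For $t=1,\dots,T$, do the following.

- **Step 1.** Apply Lemma A.2 to the entries in $\Omega_t$, obtaining $\widetilde{\mathcal Y}^t$ supported on $\Omega_t$. If $\nu=0$, use the entries themselves. Set $\mathcal R^t=\widetilde{\mathcal Y}^t-P_{\Omega_t}\mathcal X^{t-1}$.
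- **Step 2.** Choose $\mathcal V^t\in\mathfrak V$ minimizing $p_t^{-1}\|\mathcal R^t-P_{\Omega_t}\mathcal V\|^2+\|p_t^{-1}\mathcal R^t-\mathcal V\|^2$.
- **Step 3.** Let $\mathcal X^t$ be a point of $\mathfrak U$ nearest to $\mathcal X^{t-1}+\mathcal V^t$.

The output is $\mathcal X^T$. Averaging over the auxiliary randomness gives a deterministic estimator with no larger risk. The steps involve exhaustive searches, and we make no claim of computational efficiency.

## VII. Concluding Remarks

Noise and missing entries have different minimax costs in sparse NTF. Noise costs the full entropy of the support, while missing entries cost at most $\log(er/\gamma)$ per coefficient. Under any of the conditions of Corollary 5.1, this determines how far the bounds of [1] can be improved, up to absolute constants.

We have not shown that the term $H$ can be removed. It matters only when $r$ is within a logarithmic factor of $n_1$, $s<H$ and $\nu<c$. Our lower bound also does not cover $s<n_2$, $\gamma>1/2$, or a coefficient bound $b$ much smaller than $c$.

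## Appendix A: Proof of Theorem 4.1

We identify tensors with vectors in $\mathbb R^N$ when convenient. The first two lemmas deal with the noise.

**Lemma A.1.** *Let $f:\mathbb R^q\to\mathbb R^N$ have polynomial coordinates of degree at most two, and let $j\ge1$. An $\varepsilon$-separated subset of $f(\mathbb R^q)$ contained in a ball of radius $j\varepsilon$ has at most $(Cj)^{2q}$ points.*

*Proof.* Warren's theorem [16] states that $n\ge q$ polynomials of degree at most two in $q$ variables realize at most $(8en/q)^q$ sign vectors in $\{\pm1\}^n$.

Let $y_1,\dots,y_K$ be the points, let $x$ be the center of the ball, and put $R=j\varepsilon$ and $z_a=(y_a-x,R)\in\mathbb R^{N+1}$. For $a\ne b$, the triangle $0,z_a,z_b$ has base at least $\varepsilon$ and height at least $R$. Also $\|z_a\|\|z_b\|\le2R^2$. So the angle between $z_a$ and $z_b$ has sine at least $1/(2j)$, and a Gaussian random hyperplane through the origin separates them with probability at least $1/(2\pi j)$.

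By a union bound, some $n=q+\lceil4\pi j\log K\rceil$ hyperplanes avoid all the $z_a$ and separate all pairs. Warren's theorem then shows that $w=K^{1/q}$ satisfies

$$
w\le8e(2+4\pi j\log w)\le Cj\sqrt w.
$$

Hence $w\le(Cj)^2$. ∎

**Lemma A.2.** *Fix an index set $S$ and $v>0$. Suppose that we observe $Z_i=\mathcal X_i^*+\epsilon_i$ for $i\in S$, where $\mathcal X^*\in\mathfrak U$, the $\epsilon_i$ are independent, and $\log\mathbb Ee^{\theta\epsilon_i}\le v\theta^2$ for $|\theta|\le c/v$. Then some estimator $\tilde x\in P_S\mathfrak U$ satisfies $\mathbb E\|\tilde x-P_S\mathcal X^*\|^2\le CvD_1$.*

*Proof.* Put $\varepsilon^2=32vD_1$, and let $\mathfrak N$ be a maximal $\varepsilon$-separated subset of $P_S\mathfrak U$. Let $\tilde x$ be a point of $\mathfrak N$ nearest to $Z$. Write $u_x=x-P_S\mathcal X^*$. Comparing $\tilde x$ with a fixed point of $\mathfrak N$ within distance $\varepsilon$ of $P_S\mathcal X^*$ gives

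$$
\mathbb E\|u_{\tilde x}\|^2\le\varepsilon^2+2\mathbb E\langle\epsilon,u_{\tilde x}\rangle.
$$

Since $\|u_x\|_\infty\le c$, we have $\mathbb Ee^{\langle\epsilon,u_x\rangle/(4v)}\le e^{\|u_x\|^2/(16v)}$. Bounding a maximum by a sum of exponentials and using Jensen's inequality,

$$
\mathbb E\Big[2\langle\epsilon,u_{\tilde x}\rangle-\tfrac34\|u_{\tilde x}\|^2\Big]\le8v\log\Sigma,\qquad \Sigma=\sum_{x\in\mathfrak N}e^{-\|u_x\|^2/(32v)}.
$$

The set $P_S\mathfrak U$ is covered by $\binom Ms\le e^{D_1}$ images of quadratic maps in $d+s\le D_1$ variables. Lemma A.1 and $D_1\ge1$ give

$$
\Sigma\le\sum_{j\ge1}\big[e(Cj)^2e^{-(j-1)^2}\big]^{D_1}\le C^{D_1}.
$$

Thus $\frac14\mathbb E\|u_{\tilde x}\|^2\le\varepsilon^2+CvD_1$. ∎

The next lemma discretizes the dictionary. Its error is measured relative to the product, which matters because the residuals in Algorithm 1 involve cancellation.

**Lemma A.3.** *There is a finite set $\mathfrak A\subset\mathbb R^{n_1\times2r\times n_3}$ with $\log|\mathfrak A|\le C(d+H)$ and the following property. For every real $\mathcal A$ of this size with $\|\mathcal A\|_\infty\le1$, some $\mathcal A'\in\mathfrak A$ satisfies*

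$$
\|(\mathcal A-\mathcal A')\diamond\mathcal B\|^2\le\tfrac1{196}\big(\|\mathcal A\diamond\mathcal B\|^2+\|\mathcal B\|^2\big)\quad\text{for all real }\mathcal B.
$$

*Proof.* Fix a frequency $\omega$ and put $\mathbf F=\widehat{\mathbf A}_\omega$. The entries of $\mathbf F^*\mathbf F$ have modulus at most $n_1n_3^2$. Round $\mathbf F^*\mathbf F+\frac12\mathbf I$ to a Hermitian matrix $\mathbf G$ whose entries have real and imaginary parts in $(8r)^{-1}\mathbb Z$. The rounding error has operator norm at most $1/4$, so

$$
\mathbf F^*\mathbf F+\tfrac14\mathbf I\preceq\mathbf G\preceq\mathbf F^*\mathbf F+\mathbf I.
$$

There are at most $(Crn_1n_3^2)^{4r^2}$ possible matrices $\mathbf G$.

The matrix $\mathbf F\mathbf G^{-1/2}$ lies in the unit ball of the operator norm on $\mathbb C^{n_1\times2r}$. This ball has a $\frac1{14}$-net of size at most $29^{4rn_1}$. Let $\mathbf U$ be a nearest point of the net, and set $\mathbf F'=\mathbf U\mathbf G^{1/2}$. For every vector $x$,

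$$
\|(\mathbf F-\mathbf F')x\|^2\le\tfrac1{196}\,x^*\mathbf Gx\le\tfrac1{196}\big(\|\mathbf Fx\|^2+\|x\|^2\big).
$$

Do this at every frequency and invert the transform. By (4), the resulting complex tensor satisfies the required inequality. So does its real part, because $\mathcal A$ and $\mathcal B$ are real. Multiplying the counts over the $n_3$ frequencies and using $r\le n_1$ bounds $|\mathfrak A|$. ∎

We now turn to the main estimate. Fix $0<p\le1/2$, let $\delta_i$ be independent Bernoulli($p$) variables, and define the random norm

$$
\|u\|_\delta^2=\|u\|^2+\frac1p\sum_i\delta_iu_i^2.
$$

**Lemma A.4.** *Let $\mathfrak A$ be any finite set of dictionaries with at most $2r$ atoms, and define $\mathfrak V$ from it as in Section VI. Fix $v_0,\Delta\in\mathbb R^N$ with $\|\Delta\|_\infty\le c$. Put*

$$
\xi_i=\Big(\frac{\delta_i}p-1\Big)\Delta_i,\qquad \Gamma=\sup_{u\in\mathfrak V+\mathbb Rv_0}\frac{|\langle\xi,u\rangle|}{\|u\|_\delta},
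$$

*with $0/0=0$. For every $\rho\in(0,1]$,*

$$
\mathbb E\Gamma^2\le\frac{2c^2}p\Big[2\log|\mathfrak A|+4s\log\frac1\rho+(2s+1)\log\frac1p\Big]+\frac{8\rho r}p\|\Delta\|^2.
$$

*Proof.* **Step 1: a random subspace has small leverage.** Fix $\mathcal A\in\mathfrak A$. Let $W\sim\mathrm{Bern}(\rho)$ be a set of coefficient positions, independent of $\delta$. Let $\Pi_W$ be the orthogonal projection onto $L(\mathcal A,W)$.

This space is an orthogonal sum over the lateral slices, and each summand has expected dimension at most $2\rho rn_3$. So the diagonal entries of $\mathbb E_W\Pi_W$ within one slice are nonnegative and sum to at most $2\rho rn_3$.

A cyclic shift of the third index maps $L(\mathcal A,W)$ to the space of the shifted set, which has the same law as $W$. The diagonal is therefore constant along each tube of $n_3$ entries. Hence

$$
(\mathbb E_W\Pi_W)_{ii}\le2\rho r\quad\text{for all }i.\tag{5}
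$$

**Step 2: a bound for one subspace.** Put $z=\sqrt p\,\xi/c$ and $\mathbf Q=\mathrm{diag}(z_i^2+\mathbb Ez_i^2)$. We have $\mathbb Ez_i^2=(1-p)\Delta_i^2/c^2$. Moreover, $\mathbf Q_{ii}\le1$ if $\delta_i=0$, and $\mathbf Q_{ii}\le(1-p)/p$ if $\delta_i=1$. Consequently

$$
\mathbf I+\mathbf Q\preceq p^{-1}\mathbf I,\qquad u^T(\mathbf I+\mathbf Q)u\le2\|u\|_\delta^2,\qquad \mathbb E\operatorname{tr}\mathbf Q\le2\|\Delta\|^2/c^2.\tag{6}
$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It gives $\mathbb Ee^{X-X^2/2}\le e^{\mathbb EX^2/2}$ for centered $X$. By independence,

$$
\mathbb E\exp\big(\langle z,u\rangle-\tfrac12u^T\mathbf Qu\big)\le1\quad\text{for every fixed }u.
$$

For a subspace $L$, let $\mathbf Q_L$ be the compression of $\mathbf Q$ to $L$, and define

$$
\Phi(L)=\sup_{u\in L}\frac{\langle z,u\rangle^2}{u^T(\mathbf I+\mathbf Q)u},\qquad \Psi(L)=\log\det(\mathbf I+\mathbf Q_L).
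$$

Integrating the last inequality against the standard Gaussian measure on a fixed $L$ yields

$$
\mathbb E\exp\big(\tfrac12\Phi(L)-\tfrac12\Psi(L)\big)\le1.\tag{7}
$$

**Step 3: hiding the support.** Write $L'(\mathcal A,J)=L(\mathcal A,J)+\mathbb Rv_0$, and define the following function of $\delta$:

$$
\Xi=\frac1{|\mathfrak A|}\sum_{\mathcal A\in\mathfrak A}\mathbb E_W\exp\big(\tfrac12(\Phi-\Psi)(L'(\mathcal A,W))\big).
$$

By (7), $\mathbb E\,\Xi\le1$.

Fix $\delta$, $\mathcal A$ and $J$ with $|J|\le2s$. The event $W\supseteq J$ has probability at least $\rho^{2s}$. Conditionally on it, $W$ has the unconditional law of $W\cup J$. Since $\Phi$ increases with the subspace, Jensen's inequality gives

$$
\Xi\ge\frac{\rho^{2s}}{|\mathfrak A|}\exp\Big(\tfrac12\Phi(L'(\mathcal A,J))-\tfrac12\mathbb E_W\Psi(L'(\mathcal A,W\cup J))\Big).\tag{8}
$$

Extend an orthonormal basis of $L(\mathcal A,W)$ to one of $L'(\mathcal A,W\cup J)$. This takes at most $2s+1$ new vectors. Apply Hadamard's determinant inequality in this basis. Using $\log(1+x)\le x$ for the old vectors and (6) for the new ones, we get

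$$
\Psi(L'(\mathcal A,W\cup J))\le\operatorname{tr}(\mathbf Q\Pi_W)+(2s+1)\log(1/p).
$$

Since $\mathbf Q$ is diagonal and nonnegative, (5) gives $\mathbb E_W\operatorname{tr}(\mathbf Q\Pi_W)\le2\rho r\operatorname{tr}\mathbf Q$. Substituting in (8), we obtain, for every $\delta$,

$$
\max_{\mathcal A,J}\Phi(L'(\mathcal A,J))\le2\log\Xi+2\log|\mathfrak A|+4s\log\frac1\rho+(2s+1)\log\frac1p+2\rho r\operatorname{tr}\mathbf Q.
$$

By (6), $\Gamma^2$ is at most $2c^2/p$ times the left side. Take expectations, using $\mathbb E\log\Xi\le0$ and the last part of (6). ∎

**Proof of Theorem 4.1.** The zero estimator has risk at most $c^2$. We prove two further bounds.

*First bound.* Let $Z=\gamma^{-1}P_\Omega\mathcal Y$ and $v=3(\nu^2+c^2)/\gamma$. Consider an entry with mean $x$, and let $|\theta|\le c/v$. Put $\theta'=\theta/\gamma$ and $a=\theta'x+\nu^2\theta'^2$. Then $|\theta'|\le c/\nu^2$ and $|a|\le\frac43c|\theta'|<1$. By (N1),

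$$
\log\mathbb Ee^{\theta Z_i}\le\gamma(e^a-1)\le\gamma(a+a^2)\le\theta x+v\theta^2.
$$

Lemma A.2, with $S$ the set of all indices, now gives

$$
\mathfrak R^*\lesssim(\nu^2+c^2)D_1/m.\tag{9}
$$

*Second bound.* Consider round $t$ of Algorithm 1. Let $p=p_t$, let $\delta$ be the indicator of $\Omega_t$, and put $\Delta=\mathcal X^*-\mathcal X^{t-1}$. The tensor $\Delta$ depends only on $\mathcal Y,\Omega_1,\dots,\Omega_{t-1}$, so it is independent of $\delta$. Also $\|\Delta\|_\infty\le c$.

Concatenating the factorizations of $\mathcal X^*$ and $\mathcal X^{t-1}$ writes $\Delta=\mathcal A\diamond\mathcal B$ with $2r$ atoms, $\|\mathcal A\|_\infty\le1$, $\|\mathcal B\|_0\le2s$ and $\|\mathcal B\|^2\le2c^2s$. By Lemma A.3, there is a $v_0\in\mathfrak V$, depending only on $\Delta$, with

$$
\|v_0-\Delta\|^2\le\tfrac1{196}\big(\|\Delta\|^2+2c^2s\big).\tag{10}
$$

Write $\mathcal R^t=P_{\Omega_t}\Delta+\eta$, where $\eta=\widetilde{\mathcal Y}^t-P_{\Omega_t}\mathcal X^*$ is supported on $\Omega_t$. Lemma A.2, applied conditionally on $\Omega_t$ alone, gives $\mathbb E\|\eta\|^2\le C\nu^2D_1$. No independence property of $\eta$ is needed below.

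Define $\xi$ and $\Gamma$ as in Lemma A.4. Up to a term that does not depend on $\mathcal V$, the objective in Step 2 of the algorithm equals

$$
\|\mathcal V-\Delta\|_\delta^2-2\langle\xi,\mathcal V\rangle-\frac4p\langle\eta,\mathcal V\rangle.
$$

Put $\alpha=\|\mathcal V^t-\Delta\|_\delta$ and $\alpha_0=\|v_0-\Delta\|_\delta$. Comparing the minimizer with $v_0$ gives

$$
\alpha^2-\alpha_0^2\le\Big(2\Gamma+\frac{4\|\eta\|}{\sqrt p}\Big)\|\mathcal V^t-v_0\|_\delta\le\Big(2\Gamma+\frac{4\|\eta\|}{\sqrt p}\Big)(\alpha+\alpha_0).
$$

Hence $\alpha\le\alpha_0+2\Gamma+4\|\eta\|/\sqrt p$. Projection onto $\mathfrak U$ at most doubles the distance to $\mathcal X^*$. Therefore

$$
\|\mathcal X^t-\mathcal X^*\|^2\le4\alpha^2\le12\alpha_0^2+48\Gamma^2+192\|\eta\|^2/p.
$$

Conditionally on $\Delta$, the mean of $\alpha_0^2$ is $2\|v_0-\Delta\|^2$. Apply (10) to the first term, and Lemma A.4 with $\rho=p/(3072r)$ to the second. In each of them, the coefficient of $\|\Delta\|^2$ is at most $1/8$. So $E_t=\mathbb E\|\mathcal X^t-\mathcal X^*\|^2$ satisfies

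$$
E_t\le\tfrac14E_{t-1}+\frac C{p_t}\Big[\nu^2D_1+c^2\Big(d+H+s\log\frac{er}{p_t}\Big)\Big].
$$

Since $E_0\le c^2N$ and $p_{T-j}=\gamma2^{-j-1}$, it follows that

$$
E_T\le c^2+\frac C\gamma\sum_{j\ge0}2^{-j}\Big[\nu^2D_1+c^2\Big(d+H+s\log\frac{2^{j+1}er}{\gamma}\Big)\Big].
$$

Summing the series and dividing by $N$ gives

$$
\mathfrak R^*\lesssim\frac{\nu^2D_1+c^2\big(d+H+s\log(er/\gamma)\big)}m.\tag{11}
$$

The bounds $c^2$, (9) and (11) together prove the first assertion.

If the dictionary $\mathcal A^*$ is known, restrict $\mathfrak U$ to it. The maps in Lemma A.2 then have only $s$ variables, so $d$ disappears from $D_1$. In Algorithm 1, take $\mathfrak A=\{\mathcal A^*\}$, and in the analysis take $v_0=\Delta$. Lemma A.3, the only place where $r\le n_1$ was used, is no longer needed. ∎

## Appendix B: Proofs of Propositions 4.1–4.3

For Gaussian noise, the centered log moment generating function is $\sigma^2\theta^2/2$. The KL divergence in (N2) is $c^2/(8\sigma^2)$.

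For Laplace noise, $|\theta|\le c/\nu^2$ implies $|\theta|\le1/(2\tau)$. The centered log moment generating function is then

$$
-\log(1-\tau^2\theta^2)\le\tfrac43\tau^2\theta^2\le\nu^2\theta^2.
$$

With $a=c/(2\tau)$, the KL divergence is

$$
a-1+e^{-a}\le\frac{a^2}{1+a}=\frac{c^2}{4\tau^2+2\tau c}\le\frac{c^2}{\nu^2}.
$$

For Poisson observations, the centered log moment generating function is $x(e^\theta-1-\theta)\le c\theta^2$ for $|\theta|\le1$. The KL divergence is $c(\log2-\frac12)\le c$. ∎

## Appendix C: Proof of Theorem 5.1

Put $\kappa=c^2/\nu^2\in(0,\infty]$, $w_*=\max\{1,1/\kappa\}/\gamma$ and $R=N\mathfrak R^*/c^2$. Call a quantity $x$ *attained* if $R\gtrsim\min\{N,x\}$. A sum of boundedly many attained quantities is attained. We must show that $D_1/(\gamma\kappa)+D_2/\gamma$ is attained.

**Step 1: cells.** Define the positive integers

$$
s_0=\Big\lfloor\frac s{n_2}\Big\rfloor,\quad g=\Big\lceil\frac{s_0}{n_3}\Big\rceil,\quad f=\Big\lfloor\frac{s_0}g\Big\rfloor,\quad r_0=\Big\lfloor\frac rg\Big\rfloor,\quad n_0=\Big\lfloor\frac{n_1}g\Big\rfloor,\quad \ell_0=\Big\lfloor\frac{n_3}f\Big\rfloor.
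$$

Here $g\le r$, $f\le n_3$ and $r_0\le n_0$. Choose $g$ disjoint groups of $n_0$ rows, and $f$ disjoint windows of $\ell_0$ consecutive third indices. A *cell* is the product of one row group, one lateral slice and one window. The number of cells is $\bar s=gfn_2$, and

$$
s/4\le\bar s\le s,\qquad \bar sn_0\ell_0\ge N/4,\qquad M/s\le4r_0\ell_0.
$$

If $g=1$, then $r_0=r$. If $g\ge2$, then $s_0>gn_3/2$, so $f>n_3/4$ and $\ell_0\le3$. In both cases,

$$
\min\{M/s,\,r/\gamma\}\le6r_0\min\{\ell_0,\,1/\gamma\}.
$$

It therefore suffices to attain the five quantities

$$
dw_*,\qquad \bar sw_*,\qquad \bar sw_*\log r_0,\qquad \frac{\bar s\log\ell_0}{\gamma\kappa},\qquad \frac{\bar s\log\min\{\ell_0,1/\gamma\}}{\gamma}.\tag{12}
$$

**Step 2: three hypercubes.** We use Assouad's method [20]. Suppose that $\mathfrak U$ contains $2^q$ tensors that agree outside $q$ disjoint blocks of $w\le w_*$ entries each. Suppose that they realize every assignment of the constants $c/2$ and $c$ to the blocks. Put the uniform prior on these tensors.

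The data on one block have two possible laws $P,P'$, and their overlap $\int\min(dP,dP')$ is at least $1/6$:

- If $\kappa\ge1$, the block is entirely unobserved with probability at least $(1-\gamma)^{1/\gamma}\ge1/4$.
- If $\kappa<1$, then $D(P\|P')\le\gamma w\kappa\le1$, where $P$ corresponds to the value $c$. The overlap is at least $\frac12e^{-D(P\|P')}$ [20, Lemma 2.6].

The two alternatives have squared distance $wc^2/4$. Each block thus has Bayes risk at least $wc^2/96$, and $R\ge qw/96$. Consequently $qw_*$ is attained if such a family exists for every integer $1\le w\le\bar w$, where $q\bar w\ge N/8$. We give three families.

*Dictionary entries.* Let $\bar w=\lfloor n_2/r\rfloor$. Assign $w$ lateral slices to each atom, disjointly, with coefficient $c$ and shift zero. This uses $rw\le n_2\le s$ coefficients. Let every dictionary entry be $1/2$ or $1$. Then $q=d$.

*Coefficient values.* Let $\bar w=n_0\ell_0$. For each row group, take one atom that is the indicator of $w$ entries in that group and the first window. Shift it into each cell of that group, with coefficient $c/2$ or $c$. Then $q=\bar s$.

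*Choice of atoms.* Suppose $r_0\ge2$, and let $q_0=\lfloor\log_2r_0\rfloor\le n_0$ and $\bar w=\lfloor n_0\ell_0/q_0\rfloor$. For each row group, fix $q_0$ disjoint blocks of $w$ entries in the first window. Take the $2^{q_0}\le r_0$ atoms that equal $1/2$ or $1$ on each block and vanish elsewhere. Each cell receives any one of its group's atoms, with coefficient $c$. Then $q=q_0\bar s$.

These families attain the first three quantities in (12).

**Step 3: a pattern far from its shifts.** For every $\ell\ge1$, there is a set $E\subseteq\{0,\dots,\ell-1\}$ with

$$
|E\,\triangle\,(E+u)|\ge\ell/16\quad\text{for all integers }u\ne0.\tag{13}
$$

For $\ell\le32$, take $E=\{0\}$. Otherwise choose $E$ uniformly at random. For fixed $1\le u\le\ell$, the bits $1_E(x)+1_E(x-u)\bmod2$, $0\le x<\ell$, are independent and uniform, because they are an invertible triangular transform of $1_E$. By Hoeffding's inequality, fewer than $\ell/4$ of them equal one with probability at most $e^{-\ell/8}$. Since $\ell e^{-\ell/8}<1$, some $E$ works for all these $u$. Larger shifts give the same distance as $u=\ell$, and negative shifts follow by symmetry.

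**Step 4: unknown shifts.** Let $\ell_1=\lfloor\ell_0/2\rfloor$. If $\ell_1<55$, the last two quantities in (12) are $O(\bar sw_*)$ and we are done. Otherwise $\bar sn_0\ell_1\ge N/12$.

Take integers $1\le w\le n_0\ell_1$ and $16\le K\le\ell_1$. Put $\ell=\min\{w,\ell_1\}$ and $h=\lfloor w/\ell\rfloor$, so that $h\le n_0$ and $w/2\le h\ell\le w$. Let $I_a$ consist of $h$ rows of group $a$, and let $E$ satisfy (13). The atom of group $a$ is

$$
\frac1{2gf}\mathbf 1+\frac12\mathbf 1_{I_a\times E},
$$

where $\mathbf 1$ is the all-ones $n_1\times n_3$ array.

Each cell uses the atom of its group with coefficient $c$, shifted to the start of its window plus $\vartheta$. The variables $\vartheta$ are independent across cells and uniform on $\{0,\dots,K-1\}$. Each slice uses $gf$ coefficients, so the constant parts add up to $c/2$. Each pattern stays inside its cell because $\ell+K\le\ell_0$. The tensor therefore equals $c$ on the shifted patterns and $c/2$ elsewhere, and it belongs to $\mathfrak U$.

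The cells are independent estimation problems. By (13), two values of $\vartheta$ give squared distance at least $c^2w/128$ within a cell. The mutual information $I$ between $\vartheta$ and the data in its cell satisfies

$$
I\le\gamma w\kappa\qquad\text{and}\qquad I\le\gamma h(\ell+K)\log2.\tag{14}
$$

For the first inequality, bound $I$ by the average KL divergence to the law of a cell that is constantly $c/2$. For the second, reveal the sampled entries without noise. Only $h(\ell+K)$ entries can depend on $\vartheta$, and each of them has two possible values.

Fano's inequality bounds the probability of misidentifying $\vartheta$ from below by $1-(I+\log2)/\log K$. This is at least $1/4$ when $I\le\frac12\log K$. In that case, summing over the cells gives $R\gtrsim\bar sw$. We apply this twice.

*Noise.* Take

$$
K=\ell_1,\qquad w=\min\Big\{n_0\ell_1,\Big\lfloor\frac{\log\ell_1}{2\gamma\kappa}\Big\rfloor\Big\}.
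$$

If $w=0$, the fourth quantity in (12) is $O(\bar s)$ and is already attained. Otherwise the first inequality in (14) gives $I\le\frac12\log K$, so the fourth quantity is attained.

*Missing entries.* Take $K=\min\{\ell_1,\lfloor1/\gamma\rfloor\}$. If $K<55$, the fifth quantity is $O(\bar sw_*)$. Otherwise $\log K\ge4$, and

$$
w=\min\Big\{n_0\ell_1,\Big\lfloor\frac{\log K}{4\gamma}\Big\rfloor\Big\}
$$

is at least $K$. Hence $\ell\ge K$, and the second inequality in (14) gives $I\le2\gamma w\log2\le\frac12\log K$. So the fifth quantity is attained. ∎

## Appendix D: Proof of Proposition 5.1

Here $N=2n^3$ and $H=n\log(4n)\le s$. Corollary 5.1 gives $\mathfrak R^*\asymp c^2/n$.

(a) The estimator of [1] minimizes

$$
\frac1{2\sigma^2}\|P_\Omega(\mathcal Y-\mathcal A\diamond\mathcal B)\|^2+\lambda\|\mathcal B\|_0
$$

over a discretized set. That set is closed under replacing a lateral slice of $\mathcal B$ by zero. In our notation, the prescribed penalty is

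$$
\lambda=4(\beta+2)\Big(1+\frac{4c^2}{3\sigma^2}\Big)\log n_2,\qquad\beta\ge3.
$$

Thus $2\sigma^2\lambda>50c^2\log n_2$. Every minimizer therefore vanishes on each slice whose observations have squared norm at most $50c^2\log n_2$.

Let all slices of $\mathcal X^*$ equal $c$ on the same $\lceil\log n_2\rceil$ entries and vanish elsewhere. The observations in one slice have expected squared norm at most

$$
\tfrac12c^2(\log n_2+2)\le2c^2\log n_2.
$$

By Markov's inequality, the slice is estimated by zero with probability at least $24/25$. The risk is at least $\frac{24}{25}c^2n_2(\log n_2)/N\gtrsim c^2(\log n)/n$.

(b) Let every entry of $\mathcal X^*$ equal $c$, and for $n\ge4$ put $w=\lfloor\frac12\log_2n\rfloor$. In the first tube of each slice, choose $\lfloor n/w\rfloor$ disjoint runs of length $w$. Each run is entirely unobserved with probability at least $n^{-1/2}$. With probability at least

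$$
1-n^2\exp\big(-\lfloor n/w\rfloor n^{-1/2}\big)-n^24^{-n}\longrightarrow1,
$$

every slice contains both an unobserved run and an observed entry.

On this event, any exact fit needs at least $n_2$ nonzero coefficients. Take the atom that equals one except for a run of $w$ zeros in its first tube. In each slice, use it with coefficient $c$, shifted so that its zeros are unobserved. This is an exact fit with $n_2$ nonzero coefficients, and its mean squared error is $c^2w/(2n)$. ∎
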